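# Sharp Minimax Regret for Average-reward Linear Mixture MDPs: Diameter and Span Differ by $\sqrt{\log T}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax expected regret over $T$ steps in average-reward linear mixture Markov decision processes (MDPs) of dimension $d$. Wu, Zhou and Gu (2022) determined it up to logarithmic factors under a bound $D$ on the diameter. Later work found the same rate under a bound $H$ on the bias span. We show that the two rates differ, and determine both up to universal constants after a polynomial burn-in. They are $\Theta(d\sqrt{DT})$ and $\Theta(d\sqrt{HT\log T})$. We also locate the transition: among MDPs with span at most $H$ and diameter at most $D$, the factor $\sqrt{\log T}$ appears when $D$ passes $\sqrt{HT}/d$, up to logarithmic factors in this threshold.

## 1 INTRODUCTION

In average-reward reinforcement learning, an agent acts along a single trajectory and is compared with the best long-run reward rate. Learning requires that mistakes can be repaired, and two assumptions are commonly used for this purpose. A bound on the *diameter* says that every state can be reached quickly. A bound on the *span* of the optimal bias function says only that no state is much worse than another.

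For linear mixture MDPs, Wu et al. (2022) proved nearly matching regret bounds in terms of the diameter, and proposed extending them to the span. Chae et al. (2025) carried out this extension and obtained bounds of the same form. Both works leave a logarithmic gap. It has remained open whether the upper or the lower bound is the loose one, and whether the answer is the same under both assumptions.

**Main contribution.** We close both gaps, and they close in opposite directions.

| Class | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| Diameter $\le D$ | $\Omega(d\sqrt{DT})$ | $\tilde O(d\sqrt{DT}+D\sqrt{dT}+Dd^{7/4}T^{1/4})$ | $\Theta(d\sqrt{DT})$ |
| Span $\le H$ | $\Omega(d\sqrt{HT})$ | $\tilde O(d\sqrt{HT}+H\sqrt{dT}+Hd^{7/4}T^{1/4})$ | $\Theta(d\sqrt{HT\log T})$ |

The first rate holds for $T\ge d^2D\log^{16}T$, and the second for $T\ge\max\{d^3,d^2H\log^5T\}$. Thus the lower bound of Wu et al. can be improved by at most a constant in their own setting, while the extension they proposed necessarily costs a factor $\sqrt{\log T}$.

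**Technical novelty.** Linear bandits with time-varying action sets are known to be harder by a factor $\sqrt{\log T}$ (Li et al., 2019). Storing a clock in the state turns such a bandit into an MDP. However, the best attainable reward then varies with the clock, and nothing keeps the span bounded. We use instead a quadratic penalty whose curvature grows exponentially with the clock. Its minimum is always zero, so all our hard instances have the same gain and the same bias function.

For the upper bounds, we end an episode as soon as two plausible models become distinguishable along it. The value of such an episode is nearly linear in the unknown parameter. A bounded diameter lets all episodes start from one state, which reduces the problem to a linear bandit with *fixed* arms.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Logarithms are natural, and $\ell=\log T$. We write $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\Sigma^\dagger$ for the pseudoinverse.

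## 2 RELATED WORK

**Average-reward MDPs.** Jaksch et al. (2010) and Bartlett and Tewari (2009) introduced regret bounds in terms of the diameter and the span. In tabular MDPs the rate $\sqrt{HSAT}$ is known up to logarithmic factors (Zhang and Ji, 2019; Zamir et al., 2026a). For linear mixture MDPs, the closest works are Wu et al. (2022) and Chae et al. (2025). Our hard instance builds on their two-state chain, which goes back to Jaksch et al. Nearly optimal episodic bounds were proved by Zhou et al. (2021) and, for posterior sampling, by Goo and Hong (2026).

**Logarithmic factors in minimax regret.** Audibert and Bubeck (2009) removed the logarithm for multi-armed bandits, and Zamir et al. (2026b) removed it for episodic tabular MDPs. Li et al. (2019) proved an $\Omega(d\sqrt{T\log T})$ bound for linear contextual bandits, and we take from them the idea of geometrically growing features. Quadratic hard instances appear in Shamir (2013). Trading regret against Fisher information through the van Trees inequality (Gill and Levit, 1995) appears in Keskin and Zeevi (2014).

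**Tools for the upper bounds.** We use minimax duality as in Bubeck et al. (2015), and the information-ratio and decoupling arguments of Russo and Van Roy (2016) and Zhang (2022). We measure model error in Hellinger distance, following Foster et al. (2021). Our last stage is phased elimination with an optimal design (Lattimore and Szepesvári, 2020), with phase-dependent confidence levels as in Auer and Ortner (2010).

## 3 PRELIMINARIES

A *structure* consists of finite sets $\mathcal S$ and $\mathcal A$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, features $\phi(s'|s,a)\in\mathbb R^d$ and an initial state $s_1$. The learner knows the structure. A vector $\theta$ is *valid* if $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$ is a transition kernel.

For $F:\mathcal S\to\mathbb R$, put $\phi_F(s,a)=\sum_{s'}\phi(s'|s,a)F(s')$. Let $[P_\theta F](s,a)$ and $[\mathbb V_\theta F](s,a)$ be the mean and variance of $F$ under $P_\theta(\cdot|s,a)$. We write $r_t=r(s_t,a_t)$. The diameter is the maximum, over pairs of states, of the least expected time needed to travel from one to the other.

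**Definition 3.1.** For $1\le H\le D\le\infty$, let $\Theta(H,D)$ consist of the valid $\theta$ of diameter at most $D$ for which some $\rho_\theta\in[0,1]$ and $h_\theta:\mathcal S\to[0,H]$ satisfy
$$\rho_\theta+h_\theta(s)=\max_a\{r(s,a)+[P_\theta h_\theta](s,a)\}\quad\text{for all }s.\tag{1}$$
Let $\pi_\theta$ be a policy attaining the maximum. The minimax regret is
$$\mathfrak R(d,H,D,T)=\sup_{\text{structures}}\ \inf_{\text{algorithms}}\ \sup_{\theta\in\Theta(H,D)}\mathbb E_\theta\sum_{t=1}^T(\rho_\theta-r_t).$$

In an MDP of diameter $D$, equation (1) has a solution of span at most $D$ (Bartlett and Tewari, 2009). Hence $H=D$ is the setting of Wu et al., and $D=\infty$ is that of Chae et al. The lower bound of Wu et al. gives
$$\mathfrak R(d,D,D,T)\gtrsim d\sqrt{DT}\qquad(d\ge2,\ D\ge3,\ T\ge d^2D).\tag{2}$$

Both papers also assume that the MDP is *$B$-bounded*: $\|\theta\|_2\le B$, and $\|\phi_F\|_2\le1$ whenever $0\le F\le1$. Our upper bounds do not need this, and our hard instances are $4$-bounded. All our results therefore also hold for $B$-bounded MDPs with any $B\ge4$.

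Summing (1) shows that, for every policy, starting state and bounded stopping time $\tau$,
$$\mathbb E_\theta\sum_{t\le\tau}(\rho_\theta-r_t)\ge-H.\tag{3}$$

The Hellinger distance is given by $\mathrm{He}^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2\le1$. The Cauchy–Schwarz and triangle inequalities give, respectively,
$$|\mathbb E_pf-\mathbb E_qf|\le\sqrt2\,\mathrm{He}(p,q)\Big(\sqrt{\mathbb E_pf^2}+\sqrt{\mathbb E_qf^2}\Big),\tag{4}$$
$$\sqrt{\mathbb E_qf^2}\le\sqrt{\mathbb E_pf^2}+\sqrt2\,\mathrm{He}(p,q)\|f\|_\infty.\tag{5}$$

## 4 ALGORITHMS

We describe two algorithms, one for each assumption. They serve to show that the lower bounds are attained, and we make no claim about their running time. Each uses an integer episode length $L$, and we set $\Gamma=\sqrt{HL}$. We assume $\ell\ge5$ and $H\le L\le T$. The proofs show that the remaining cases are trivial.

### 4.1 Common components

**Reduction to a finite prior.** Put $\|u\|_\circ=\max_{s,a}\sum_{s'}|\langle\phi(s'|s,a),u\rangle|$. After factoring out its kernel, this is a norm on a space of dimension at most $d$. By John's theorem we may choose coordinates in which
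$$\|u\|_\circ\le\|u\|_2\le\sqrt d\,\|u\|_\circ.\tag{6}$$
Valid vectors have $\|\theta\|_\circ=1$. Hence $\Theta(H,D)$ contains a $T^{-2}$-net $\mathcal N$ for this norm with $|\mathcal N|\le(3T^2)^d$.

Replacing $\theta$ by its net point changes the expected total reward of any algorithm by at most $1$. By (1), it changes the gain by at most $HT^{-2}$. The regret therefore changes by at most $2$.

There are finitely many deterministic algorithms for horizon $T$. By the minimax theorem, it suffices to give, for each prior on $\mathcal N$, an algorithm with small Bayesian regret. From now on the true parameter $\theta^*$ is drawn from a known prior on $\mathcal N$, and $\rho^*=\rho_{\theta^*}$.

**Confidence sets.** Time is divided into blocks, and block $k$ starts at time $t_k$. Let
$$\Delta_t(\alpha,\alpha')=\mathrm{He}^2\big(P_\alpha(\cdot|s_t,a_t),P_{\alpha'}(\cdot|s_t,a_t)\big),\qquad\beta=\log(T^2|\mathcal N|)\lesssim d\ell.$$
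Let $\hat\theta_k$ maximize over $\mathcal N$ the likelihood of the transitions before block $k$. Starting from $\mathcal C_0=\mathcal N$, define
$$\mathcal C_k=\Big\{\theta\in\mathcal C_{k-1}:\sum_{t<t_k}\Delta_t(\theta,\hat\theta_k)\le\beta\Big\}.$$
Let $q_k$ be the posterior conditioned on $\mathcal C_k$. If $\mathcal C_k$ has posterior mass zero, the learner acts arbitrarily from then on.

**Blocks.** For a set $\mathcal C\subseteq\mathcal N$, define the following running quantities, with the sum taken over the steps of the current block:
$$Z(\alpha,\alpha')=\sum_t\Delta_t(\alpha,\alpha'),\qquad W=\max_{\alpha,\alpha'\in\mathcal C}Z(\alpha,\alpha').$$
A *$\mathcal C$-block* follows a fixed policy until a bounded stopping time $\tau$. It must stop, at the latest, after the first step that makes $W\ge1$. Thus $W\le2$ when it ends.

Write $Q_\alpha$ for the law of the block's trajectory under model $\alpha$, and $\mathbb E_\alpha$ for its expectation. Let $\bar Q=\sum_\alpha q_k(\alpha)Q_\alpha$. The *width* $w$ and the *information* $\iota$ of the block are defined by
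$$w^2=\max_{\alpha\in\mathcal C}\mathbb E_\alpha W,\qquad\iota=\sum_\alpha q_k(\alpha)\,\mathrm{He}^2(Q_\alpha,\bar Q).$$
The learner can compute both before running the block.

**Episodes.** For $\theta\in\mathcal C$, the *episode* $\mathrm{Ep}(\theta,\mathcal C)$ is the $\mathcal C$-block that follows $\pi_\theta$ from the current state. It stops as soon as it has taken $L$ steps, or $W\ge1$, or
$$V:=\sum_t[\mathbb V_\theta h_\theta](s_t,a_t)\ge24HL.$$
It records
$$X=\sum_t\phi_{h_\theta}(s_t,a_t),\qquad M=\sum_t\big(h_\theta(s_{t+1})-[P_\theta h_\theta](s_t,a_t)\big).$$

### 4.2 Algorithm 1: bounded span

Set $L=\lceil\sqrt{HT/\ell}/d\rceil$. At the start of block $k$, let $\theta^+$ maximize $\rho_\theta$ over $\mathcal C_k$. If $\mathrm{Ep}(\theta^+,\mathcal C_k)$ has width greater than $1/20$, run it. Otherwise draw $\theta\sim q_k$ and run $\mathrm{Ep}(\theta,\mathcal C_k)$.

### 4.3 Algorithm 2: bounded diameter

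Set $\omega=\ell^{-2}$, $K=d^2\ell^8$ and $L=\lceil T/K\rceil$.

**Resets.** A block that starts away from $s_1$ is a *reset attempt*. It picks any $\theta\in\mathcal C_k$ and follows the policy that reaches $s_1$ fastest under $\theta$. It is a $\mathcal C_k$-block that stops on arrival, after $\lceil2D\rceil$ steps, or when $W\ge1$. All other blocks start at $s_1$ and are chosen as follows.

**Stage 1.** While some $\mathrm{Ep}(\theta,\mathcal C_k)$ has width greater than $\omega$, run the one with the largest $\rho_\theta$ among these. When there is none, freeze $\mathcal C^\circ=\mathcal C_k$.

**Stage 2.** Each $\theta\in\mathcal C^\circ$ is now an *arm*. Playing it means running $\mathrm{Ep}(\theta,\mathcal C^\circ)$ and observing
$$Y=L\rho_\theta+\lambda_\theta M,\qquad\lambda_\theta=L/\mathbb E_\theta\tau.$$
All arms are initially active. Let $j_0=\lceil\log_2(1/\omega)\rceil$ and $\epsilon_j=2^j\omega^2$. For $j=j_0,j_0-1,\dots,0$, phase $j$ has four steps.

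1. *Calibrate.* While some arm has information greater than $\omega^2/d$, play it.
2. *Design.* Using each arm's current $\bar Q$, fix $x_\theta=\lambda_\theta\mathbb E_{\bar Q}X$ and $b_\theta=L\rho_\theta-\langle\theta,x_\theta\rangle$. Choose a distribution $\nu$ on at most $d^2$ active arms, with $\Sigma=\sum_\theta\nu(\theta)x_\theta x_\theta^\top$, such that every active $x_\theta$ lies in the range of $\Sigma$ and has $\|x_\theta\|_{\Sigma^\dagger}^2\le d$. Such a $\nu$ exists by the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1).
3. *Estimate.* Run $2j+1$ rounds. A round plays each $\theta$ exactly $\lceil\nu(\theta)d^2/\epsilon_j^2\rceil$ times, giving sample means $\bar Y_\theta$. It assigns to each active arm $\theta$ the estimate
$$b_\theta+x_\theta^\top\Sigma^\dagger\sum_{\theta'}\nu(\theta')x_{\theta'}(\bar Y_{\theta'}-b_{\theta'}).$$
4. *Eliminate.* Take each active arm's median estimate over the rounds. Deactivate the arms whose median is more than $2C_1\Gamma\epsilon_j$ below the largest, where $C_1$ is the universal constant in Appendix B.

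After phase $0$, play any active arm until time runs out.

## 5 MAIN RESULTS

We first state the upper bounds.

**Theorem 5.1.** For all $d,H\ge1$ and $T\ge3$,
$$\mathfrak R(d,H,\infty,T)\lesssim d\sqrt{HT\log T}+d^2H\log^3T.$$

**Theorem 5.2.** For all $d\ge1$, $1\le H\le D<\infty$ and $T\ge3$,
$$\mathfrak R(d,H,D,T)\lesssim d\sqrt{HT}+d^2D\log^8T.$$

The next theorem shows that the logarithm in the leading term of Theorem 5.1 is necessary.

**Theorem 5.3.** There is a universal constant $C_0$ such that, for all $d\ge3$, $H\ge1$, $T\ge1$ and $C_0(H+\log d)\le D\le\infty$,
$$\mathfrak R(d,H,D,T)\gtrsim\min\Big\{T,\ d^2D,\ d\sqrt{HT\log(2+HT/d^2)}\Big\}.$$
The hard instances are communicating and $4$-bounded. They share one optimal gain and one optimal bias function, so revealing these to the learner does not help.

**Corollary 5.4.** Let $d\ge3$ and $3\le H\le D\le\infty$, and let $T$ exceed a universal constant.

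1. If $D\le\sqrt{HT}/(d\log^8T)$, then $\mathfrak R(d,H,D,T)\asymp d\sqrt{HT}$. In particular, $\mathfrak R(d,D,D,T)\asymp d\sqrt{DT}$ whenever $T\ge d^2D\log^{16}T$.
2. If $D\ge\sqrt{HT\log T}/d$ and $T\ge\max\{d^3,d^2H\log^5T\}$, then $\mathfrak R(d,H,D,T)\asymp d\sqrt{HT\log T}$.

*Proof.* The minimax regret is nondecreasing in $D$. Part 1 follows from Theorem 5.2 and from (2) applied with diameter $H$. In part 2, the hypotheses give
$$\log(2+HT/d^2)\ge\ell/3,\qquad\min\{T,d^2D\}\ge d\sqrt{HT\ell}\ge d^2H\ell^3,$$
and $D\ge H\ell^3\ge C_0(H+\log d)$. Now apply Theorems 5.1 and 5.3. ∎

**Remark 5.5.** At $D=\sqrt{HT\log T}/d$, part 2 gives regret of order $d^2D$, which exceeds $d\sqrt{HT}$ by an unbounded factor. Hence the additive term in Theorem 5.2 cannot be replaced by $o(d^2D)$.

**Comparison with UCRL2-VTR.** The bound of Wu et al. is within logarithmic factors of $d\sqrt{DT}$ when $d\ge D$ and $T\ge D^2d^3$. Theorem 5.2 is within a constant factor, needs no relation between $d$ and $D$, and has burn-in $\tilde O(d^2D)$. On the other hand, their algorithm is explicit and their guarantee holds with high probability. Ours is obtained by duality and holds in expectation.

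## 6 CONCLUSION AND FUTURE WORK

The diameter and the span lead to different minimax rates in linear mixture MDPs. Under a span bound, the environment can release information gradually, so the learner must pay to explore at logarithmically many scales. A small diameter lets the learner repeat experiments, which removes this cost. It remains open to attain the two rates efficiently, and to find the rate in the polylogarithmic window of diameters not covered by Corollary 5.4.

## A Proof of Theorem 5.1

Let $\chi_k=\mathbf 1\{\theta^*\in\mathcal C_k\}$. Sums over $k$ range over the blocks that start by time $T$. In the analysis we let the last block run to completion, so there are at most $4T$ steps in total. The three lemmas below apply to both algorithms and are proved in Appendix D.

The first lemma compares the distance between trajectories with the distances between steps. Its upper bound is a form of Hellinger subadditivity (Jayram, 2009).

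**Lemma A.1.** In a $\mathcal C$-block of width $w$, all $\alpha,\alpha'\in\mathcal C$ satisfy
$$\tfrac1{18}\mathbb E_\alpha Z(\alpha,\alpha')\le\mathrm{He}^2(Q_\alpha,Q_{\alpha'})\le10\,\mathbb E_\alpha Z(\alpha,\alpha').$$
Moreover, $\mathrm{TV}(Q_\alpha,Q_{\alpha'})\le5w$ and $w^2\le54\,\mathbb E_\alpha W$.

The second lemma bounds the total uncertainty.

**Lemma A.2.**

(a) With probability at least $1-T^{-2}$, we have $\chi_k=1$ for all $k$.

(b) $\mathbb E\sum_k\chi_kw_k^2\lesssim d^2\ell^2$, where the sum omits the Stage 2 episodes of Algorithm 2.

(c) $\mathbb E\sum_k\chi_k\iota_k\lesssim d\ell$.

The third lemma describes a single episode $\mathrm{Ep}(\theta,\mathcal C)$. Put $G(\theta,\alpha)=\mathbb E_\alpha M$ and $\mathrm{reg}(\theta,\alpha)=\mathbb E_\alpha\sum_t(\rho_\alpha-r_t)$.

**Lemma A.3.** For all $\theta,\alpha,\alpha'\in\mathcal C$:

(a) $|\langle\alpha-\alpha',X\rangle|\lesssim\Gamma\sqrt{Z(\alpha,\alpha')}$ on every trajectory.

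(b) $G(\theta,\alpha)=\langle\alpha-\theta,\mathbb E_\alpha X\rangle$. Also $|G(\theta,\alpha)|\lesssim\Gamma w$ and $\mathbb E_\alpha M^2\lesssim\Gamma^2$.

(c) $\mathrm{reg}(\theta,\alpha)\le(\rho_\alpha-\rho_\theta)\mathbb E_\alpha\tau-G(\theta,\alpha)+H$.

(d) If $w\le1/20$, then $\mathbb E_\alpha\tau\ge L/2$ and $L(\rho_\theta-\rho_\alpha)\le4H+2|G(\theta,\alpha)|$.

We record two consequences. Let $\mathrm{reg}_k$ be the expected regret of block $k$ given $\theta^*$, the past and the choice of block. Then
$$\text{Bayesian regret}\le H+1+\mathbb E\sum_k\chi_k\,\mathrm{reg}_k.\tag{7}$$
Here (3) accounts for the steps after time $T$, and Lemma A.2(a) for the steps after $\theta^*$ leaves the confidence set.

Next, the episodes have total length at most $2T$. Lemma A.3(d) therefore shows that, given $\theta^*$ and the history up to the start of any block,
$$\mathbb E\big[\text{number of further episodes with }\chi_k=1\text{ and }w_k\le1/20\big]\le4T/L.\tag{8}$$

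*Proof of Theorem 5.1.* Regret is at most $T$, so we may assume $\ell\ge5$ and $T\ge d^2H\ell^3$. Then $H\le L\le T$. Condition on the history before block $k$ and on $\chi_k=1$. The true parameter then has law $q_k$.

Suppose first that $\mathrm{Ep}(\theta^+,\mathcal C_k)$ has width greater than $1/20$. Since $\rho_{\theta^+}\ge\rho^*$, Lemma A.3(b,c) gives $\mathrm{reg}_k\lesssim H+\Gamma w_k\lesssim\Gamma w_k^2$.

Now suppose its width is at most $1/20$. By Lemma A.3(b,d), all gains in $\mathcal C_k$ lie within $O(\Gamma/L)$ of $\rho_{\theta^+}$. Let $w(\theta)$ and $\iota(\theta)$ be the width and information of $\mathrm{Ep}(\theta,\mathcal C_k)$. For all $\theta,\alpha\in\mathcal C_k$,
$$L(\rho_\theta-\rho_\alpha)_+\lesssim H+|G(\theta,\alpha)|+\Gamma w(\theta)^2.\tag{9}$$
This is Lemma A.3(d) when $w(\theta)\le1/20$. Otherwise the last term alone bounds the left side.

The sample $\theta$ and the truth $\alpha$ are independent with law $q_k$. Hence $\mathbb E(\rho_\alpha-\rho_\theta)_+=\mathbb E(\rho_\theta-\rho_\alpha)_+$, and Lemma A.3(c) and (9) give
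$$\mathbb E\,\mathrm{reg}(\theta,\alpha)\lesssim H+\mathbb E|G(\theta,\alpha)|+\Gamma\,\mathbb Ew(\theta)^2.$$

To bound the middle term, fix $\alpha$. Let $y_\theta=\mathbb E_\alpha X$ in $\mathrm{Ep}(\theta,\mathcal C_k)$, and let $\Sigma=\mathbb E\,y_\theta y_\theta^\top$. With $\theta'$ an independent copy of $\theta$,
$$\big(\mathbb E|\langle\alpha-\theta,y_\theta\rangle|\big)^2\le\mathbb E\|y_\theta\|_{\Sigma^\dagger}^2\cdot\mathbb E\|\alpha-\theta\|_\Sigma^2\le d\,\mathbb E\langle\alpha-\theta',y_\theta\rangle^2\lesssim d\,\Gamma^2\,\mathbb E\,\mathrm{He}^2(Q_\alpha,Q_{\theta'}).$$
The laws on the right are those of $\mathrm{Ep}(\theta,\mathcal C_k)$. The first inequality is Cauchy–Schwarz, and the last uses Lemmas A.3(a) and A.1. Average over $\alpha$ and use the triangle inequality through $\bar Q$. This gives
$$\mathbb E|G(\theta,\alpha)|\lesssim\Gamma\sqrt{d\,\mathbb E\iota(\theta)}\le H+Ld\,\mathbb E\iota(\theta).$$

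In both cases the expected regret of the block is at most a constant times the expectation of $H+Ld\,\iota_k+\Gamma w_k^2$. When $w_k>1/20$, the last term absorbs the first. By (7), (8) and Lemma A.2, the Bayesian regret is at most a constant times
$$HT/L+Ld^2\ell+\sqrt{HL}\,d^2\ell^2\lesssim HT/L+Ld^2\ell+Hd^2\ell^3.$$
Substituting $L$ proves the theorem. ∎

## B Proof of Theorem 5.2

We may assume $\ell\ge5$ and $T\ge KD$. Then $H\le L\le\min\{T,2T/K\}$ and $\omega\le1/20$. Since $\Gamma d^2\ell^4\le d\sqrt{2HT}$, it suffices to bound the sum in (7) by a constant times
$$DK+\Gamma d^2\ell^4.\tag{10}$$
Throughout we count only blocks with $\chi_k=1$.

**Stage 1.** Let $\theta$ be the model played in block $k$. If $\mathrm{Ep}(\theta^*,\mathcal C_k)$ has width greater than $\omega$, then $\rho_\theta\ge\rho^*$. Otherwise Lemma A.3(b,d), applied to that episode, gives $L(\rho^*-\rho_\theta)\lesssim H+\Gamma\omega$. Since $w_k>\omega$, in both cases
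$$\mathrm{reg}_k\lesssim H+\Gamma w_k\le(H/\omega^2+\Gamma/\omega)\,w_k^2.$$
By Lemma A.2(b), Stage 1 contributes $O(Hd^2\ell^6+\Gamma d^2\ell^4)$ and has $O(d^2\ell^6)$ episodes in expectation.

**Resets.** By (8), Stage 2 has at most $4K$ episodes in expectation. Each episode is followed by at most one successful reset, so there are $O(K)$ successes in expectation.

Under the model it uses, an attempt fails with probability at most $1/2+w_k^2$, by Markov's inequality. If $w_k\le1/20$, Lemma A.1 shows that it succeeds under $\theta^*$ with probability at least $1/5$. Thus every attempt satisfies
$$1\le5\,\mathbb P(\text{success})+400w_k^2.$$
Summing and using Lemma A.2(b), there are $O(K)$ attempts in expectation. They contribute $O(DK)$.

**Stage 2 as a bandit problem.** Here $\theta^*\in\mathcal C^\circ$, and every arm has width at most $\omega$. By Lemma A.3(b,d), all arms $\theta,\theta'$ satisfy
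$$1\le\lambda_\theta\le2,\qquad L|\rho_\theta-\rho_{\theta'}|\lesssim H+\Gamma\omega.$$
The observation $Y$ has variance $O(\Gamma^2)$ and mean $\mu(\theta)=L\rho_\theta+\lambda_\theta G(\theta,\theta^*)$. In particular $\mu(\theta^*)=L\rho^*$. Put $\mathrm{gap}(\theta)=\max\mu-\mu(\theta)$, so that $\mathrm{gap}(\theta)\lesssim H+\Gamma\omega$.

Lemma A.3(c) and the total variation bound in Lemma A.1 give
$$\mathrm{reg}(\theta,\theta^*)\le H+\frac{\mu(\theta^*)-\mu(\theta)}{\lambda_\theta}+(\rho^*-\rho_\theta)(\mathbb E_{\theta^*}\tau-\mathbb E_\theta\tau)\le\mathrm{gap}(\theta)+O(H+\Gamma\omega^2).$$
The last term sums to $O(HK+\Gamma d^2\ell^4)$, so it remains to sum the gaps.

By Lemma A.2(c), there are $O(d^2\ell^5)$ calibration episodes in expectation. Their gaps sum to $O(HK+\Gamma d^2\ell^3)$.

**Accuracy of a phase.** Condition on the history at the end of calibration in phase $j$, and on $\chi_k=1$ at that moment. Then $\theta^*\sim q_k$. The error of the linear model for arm $\theta$ is
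$$e_\theta:=\mu(\theta)-b_\theta-\langle\theta^*,x_\theta\rangle=\lambda_\theta\big(\mathbb E_{\theta^*}f-\mathbb E_{\bar Q}f\big),\qquad f=\langle\theta^*-\theta,X\rangle.$$
Lemma A.3(a) gives $\mathbb E_\alpha f^2\lesssim\Gamma^2\omega^2$ for every $\alpha\in\mathcal C^\circ$. By (4),
$$|e_\theta|\lesssim\Gamma\omega\,\mathrm{He}(Q_{\theta^*},\bar Q).$$
This has two consequences. First, Lemma A.1 and convexity of $\mathrm{He}^2$ give $|e_\theta|\lesssim\Gamma\omega^2=\Gamma\epsilon_0$. Second, calibration has ended, so $d\,\mathbb Ee_\theta^2\lesssim\Gamma^2\epsilon_0^2$, where the expectation is over $\theta^*$.

Every play of an arm starts at $s_1$, so given $\theta^*$ its law does not depend on the past. We may therefore draw the outcomes of all rounds of the phase independently in advance. Let $\xi_\theta=\bar Y_\theta-\mu(\theta)$ in one round. That round's estimate of $\mu$ at any active arm has error at most
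$$\max_\theta|e_\theta|+\Big(d\sum_\theta\nu(\theta)e_\theta^2\Big)^{1/2}+\sqrt d\,\Big\|\sum_\theta\nu(\theta)x_\theta\xi_\theta\Big\|_{\Sigma^\dagger}.$$

Let $C$ be a large universal constant. The first term is at most $C\Gamma\epsilon_j$. The design $\nu$ is determined by the history, so by Markov's inequality the second term exceeds $C\Gamma\epsilon_j$ with probability at most $4^{-j}$. Given $\theta^*$, the square of the third term has mean
$$d\sum_\theta\nu(\theta)^2\|x_\theta\|_{\Sigma^\dagger}^2\operatorname{Var}\xi_\theta\lesssim\frac{\Gamma^2\epsilon_j^2}{d}\sum_\theta\nu(\theta)\|x_\theta\|_{\Sigma^\dagger}^2\le\Gamma^2\epsilon_j^2.$$
So the third term exceeds $C\Gamma\epsilon_j$ with probability at most $1/16$, independently across rounds. It does so in a majority of the rounds with probability at most $2^{2j+1}16^{-j-1}\le4^{-j}$.

Set $C_1=3C$. Say that phase $j$ *fails* if some median estimate has error greater than $C_1\Gamma\epsilon_j$. We have shown that this has probability at most $2\cdot4^{-j}$.

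**Summing the gaps.** Suppose that no phase before phase $j$ has failed. Then a best arm is still active, and every active arm has gap $O(H+\Gamma\epsilon_j)$. For $j=j_0$ this holds because $\epsilon_{j_0}\ge\omega$. The remaining plays fall into three groups.

- The rounds of such a phase $j$ contain at most $2(2j+1)d^2/\epsilon_j^2$ plays.
- If phase $j$ is the first to fail, all later plays outside calibration still have gap $O(H+\Gamma\epsilon_j)$. By (8) there are at most $4K$ of them in conditional expectation.
- If no phase fails, the plays after phase $0$ have gap $O(\Gamma\epsilon_0)$.

The expected sum of these gaps is therefore at most a constant times
$$HK+\Gamma K\epsilon_0+\Gamma\sum_{j\ge0}\Big(\frac{(j+1)d^2}{\epsilon_j}+4^{-j}K\epsilon_j\Big).$$
Since $d^2/\epsilon_0=K\epsilon_0=d^2\ell^4$, this is $O(HK+\Gamma d^2\ell^4)$. Every contribution is within (10). ∎

## C Proof of Theorem 5.3

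### C.1 Construction of the hard MDPs

By monotonicity we may assume $D<\infty$. If $d\ge1000$, put $m=\lfloor(d-2)/2\rfloor$ and $\kappa=\lceil8\log m\rceil$. Otherwise put $m=1$ and $\kappa=0$. In both cases $m\asymp d$. Define
$$\delta=\frac1{2H},\qquad\gamma=\log\Big(2+\frac{\sqrt{HT}}m\Big),\qquad z_n=\frac1{16}e^{-\gamma(T-n)/T}\quad(1\le n\le T).$$
The unknowns are $u\in\mathcal U=[-m^{-1/2},m^{-1/2}]^m$ and $v\in\{\pm1\}^m$. Let $\mathcal U_0\subset\mathcal U$ be a finite Euclidean $\eta$-net, with $\eta$ chosen below.

A state consists of a position in $\{\mathrm{good},\mathrm{bad},0,1,\dots,\kappa\}$ and a clock $n\in\{1,\dots,T\}$. The initial state is $(\mathrm{bad},1)$. The clock advances by one modulo $T$ at every step except a jump, defined below.

There are two kinds of actions. A *work* action is a point $a\in\mathcal U_0$. A *travel* action is a pair $(b,s^\sharp)$, where $b\in\{\pm1\}^m$ and $s^\sharp$ is any state whose position is not good. The reward is $1$ for working in position good and $0$ otherwise.

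| Action | Position | Transition |
|---|---|---|
| work | good | to bad with probability $\delta+z_n\lVert a-u\rVert_2^2$, otherwise to good |
| work | any other | to good with probability $\delta$, otherwise to bad |
| travel | good or bad | to $0$ with probability $12/D$ (an *entry*), otherwise to bad |
| travel | $i<\kappa$ | a *test*: to $i+1$ with probability $(1+\langle b,v\rangle/m)/2$, otherwise to bad |
| travel | $\kappa$ | a *jump* to the state $s^\sharp$ |

Work actions produce the factor $\sqrt{\log T}$. Travel actions keep the diameter at most $D$, but are expensive for a learner who does not know $v$.

**Linearity.** All transition probabilities are linear in $(1,u,\|u\|_2^2,v/\sqrt m)$, where $v$ is omitted if $\kappa=0$. This vector has at most $d$ coordinates and norm at most $2$. For $0\le F\le1$, the corresponding $\phi_F$ has first coordinate in $[0,1]$, and its other coordinates have norm at most $1/2$. Doubling the parameter and halving the features gives a $4$-bounded MDP.

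**Span.** Let $h=H$ in position good and $h=0$ elsewhere. Direct computation gives
$$\tfrac12+h-r-Ph=\begin{cases}Hz_n\|a-u\|_2^2&\text{for work in position good},\\0&\text{for work elsewhere},\\\tfrac12+h&\text{for travel}.\end{cases}\tag{11}$$
For $u\in\mathcal U_0$, equation (1) therefore holds with this $h$ and $\rho=1/2$.

**Diameter.** Let $u\in\mathcal U_0$. Travelling with $b=v$ reaches any state whose position is not good in expected time at most $D/12+\kappa+1$. To reach $(\mathrm{good},n)$, jump to $(\mathrm{bad},n-\lceil2H\rceil)$ and work with $a=u$ for $\lceil2H\rceil$ steps. This succeeds with probability
$$\tfrac12\big(1-(1-2\delta)^{\lceil2H\rceil}\big)\ge\tfrac13.$$
Repeating until success takes expected time at most $3(D/12+\kappa+1+3H)$, which is at most $D$ if $C_0$ is large. Hence the MDP belongs to $\Theta(H,D)$.

### C.2 Proof of the lower bound

Fix an algorithm. Draw $v$ uniformly, and independently draw $u\in\mathcal U$ with density
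$$\varpi(u)=\prod_{i=1}^m\sqrt m\,\cos^2(\pi\sqrt m\,u_i/2).$$
This density vanishes on the boundary of $\mathcal U$, and $\mathbb E\|\nabla\log\varpi(u)\|_2^2=\pi^2m^2$. Put
$$R=\mathbb E\Big[T/2-\sum_{t\le T}r_t\Big].$$
Since $h(s_1)=0$ and $h\ge0$, telescoping shows that $R$ is at least the expected sum of (11) along the trajectory.

**Lemma C.1.** If $R\le10^{-10}m^2D$, then a jump occurs by time $T$ with probability at most $1/8$.

*Proof.* See Section D.4. ∎

*Proof of Theorem 5.3.* We first prove the claimed bound for $R$. We may assume $R\le T/4$ and $R\le10^{-10}m^2D$.

Let $\zeta_t$ indicate that at time $t$ no jump has occurred, the position is good, and the learner works. On this event the clock reads $t$. Define
$$p_t=\mathbb E\zeta_t,\qquad g_t=Hz_t\,\mathbb E\big[\zeta_t\|a_t-u\|_2^2\big].$$
By (11) and Lemma C.1,
$$\sum_tg_t\le R,\qquad\sum_tp_t\ge\frac T2-R-\frac T8\ge\frac T8.\tag{12}$$

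Consider the score
$$S_t=\nabla\log\varpi(u)+\sum_{i<t}\zeta_i\,\nabla_u\log P(s_{i+1}|s_i,a_i).$$
Given $(u,v)$, the summands are martingale differences. When $\zeta_i=1$, the transition is a Bernoulli trial whose parameter $p$ lies in $[\delta,3/4]$. Thus $p(1-p)\ge1/(8H)$, and the summand has conditional second moment
$$\frac{4z_i^2\|a_i-u\|_2^2}{p(1-p)}\le32Hz_i^2\|a_i-u\|_2^2.$$
It follows that
$$F_t:=\mathbb E\|S_t\|_2^2\le\pi^2m^2+32\sum_{i<t}z_ig_i.\tag{13}$$

Fix $v$ and a possible history up to $a_t$ with $\zeta_t=1$. Let $f(u)$ be $\varpi(u)$ times the probability of this history. Then $\nabla f=fS_t$, and integration by parts gives $\int\langle a_t-u,\nabla f\rangle\,du=m\int f\,du$. Sum over these histories, average over $v$, and apply Cauchy–Schwarz:
$$mp_t=\mathbb E\big[\zeta_t\langle a_t-u,S_t\rangle\big]\le\sqrt{\frac{g_t}H\cdot\frac{F_t}{z_t}}.\tag{14}$$

We now use the exponential growth of $z_t$. It gives $\sum_t1/z_t\le16e^\gamma T/\gamma$ and $\sum_{t>i}z_i/z_t\le T/\gamma$. By (12) and (13),
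$$\sum_t\frac{F_t}{z_t}\le\frac T\gamma\big(16\pi^2m^2e^\gamma+32R\big).$$
Sum (14) over $t$, and use Cauchy–Schwarz and (12) once more:
$$m^2HT\gamma\le64R\,\big(16\pi^2m^2e^\gamma+32R\big).$$
Hence $R\gtrsim\min\{HT\gamma e^{-\gamma},\,m\sqrt{HT\gamma}\}$. We have $e^\gamma\le3\max\{1,\sqrt{HT}/m\}$ and $\gamma\ge\log2$, so
$$R\gtrsim\min\{T,\ m\sqrt{HT\gamma}\}.$$
Since $2\gamma\ge\log(2+HT/d^2)$, this is the claimed bound for $R$.

Finally, replace $u$ by its nearest point in $\mathcal U_0$. Each transition law moves by at most $\eta$ in total variation, so the expected reward changes by at most $T^2\eta$. The bound on $R$ does not depend on $\eta$, and we choose $\eta$ so that $T^2\eta$ is at most half of it. Some $(u,v)\in\mathcal U_0\times\{\pm1\}^m$ then has the required regret. ∎

## D Proof of Supporting Lemmas

### D.1 Proof of Lemma A.1

Work under $Q_\alpha$, and abbreviate $\mathrm{He}=\mathrm{He}(Q_\alpha,Q_{\alpha'})$. Let $N_t$ be the square root of the likelihood ratio of $\alpha'$ to $\alpha$ after $t$ steps of the block. Then $\mathrm{He}^2=1-\mathbb EN_\tau$. Every stopping time $\sigma\le\tau$ satisfies $\mathbb EN_\sigma^2\le1$ and
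$$1-\mathbb EN_\sigma=\mathbb E\sum_{t\le\sigma}N_{t-1}\Delta_t(\alpha,\alpha').\tag{15}$$

For the upper bound, let $\sigma$ be the first time that $N_t>2$, or $\tau$ if there is none. By (15), $1-\mathbb EN_\sigma\le2\mathbb EZ$. Since $x\le2(x-1)^2$ for $x\ge2$,
$$\mathbb E[N_\sigma-N_\tau]\le\mathbb E\big[N_\sigma\mathbf 1\{N_\sigma>2\}\big]\le2\,\mathbb E(N_\sigma-1)^2\le4(1-\mathbb EN_\sigma).$$
Adding the two bounds gives $\mathrm{He}^2\le10\,\mathbb EZ$.

For the lower bound, let $E$ be the event that $N_t<1/2$ for some $t\le\tau$. By (15), $\mathbb E[Z\mathbf 1_{E^c}]\le2\,\mathrm{He}^2$. Splitting $E$ by the first such time gives $Q_{\alpha'}(E)\le Q_\alpha(E)/4$, and so
$$2\,\mathrm{He}^2\ge\Big(\sqrt{Q_\alpha(E)}-\sqrt{Q_{\alpha'}(E)}\Big)^2\ge Q_\alpha(E)/4.$$
As $Z\le2$, we get $\mathbb EZ\le18\,\mathrm{He}^2$.

The total variation bound follows from $\mathrm{TV}\le\sqrt2\,\mathrm{He}$. Finally, (5) with $f=\sqrt W$ gives $\mathbb E_{\alpha'}W\le(1+2\sqrt{10})^2\,\mathbb E_\alpha W$. ∎

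### D.2 Proof of Lemma A.2

(a) For each $\theta\in\mathcal N$, the product
$$\prod_te^{\Delta_t(\theta,\theta^*)}\sqrt{\frac{P_\theta(s_{t+1}|s_t,a_t)}{P_{\theta^*}(s_{t+1}|s_t,a_t)}}$$
is a nonnegative supermartingale under $\theta^*$, because $(1-x)e^x\le1$. By Ville's inequality and a union bound, all these products stay below $e^\beta$ with probability at least $1-T^{-2}$. The likelihood ratio of $\hat\theta_k$ is at least one, so on this event $\sum_{t<t_k}\Delta_t(\hat\theta_k,\theta^*)\le\beta$ for all $k$.

(b) By Lemma A.1, it suffices to bound $\sum_k\chi_kW_k$ on every trajectory. Consider only the blocks in this sum with $\chi_k=1$. Write $Z_k(\alpha)$ for the value of $Z(\alpha,\theta^*)$ in block $k$. Let $\alpha_k$ maximize it over $\mathcal C_k$, with maximum $A_k\le2$. The triangle inequality gives
$$W_k\le4A_k,\qquad\sum_{j<k}Z_j(\alpha_k)\le4\beta.$$
Discard the blocks with $A_k<1/T$, which contribute at most $4$ in total.

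For a step $t$ of block $k$ and a state $s'$, write $p_\alpha=P_\alpha(s'|s_t,a_t)$ and $p=p_{\theta^*}$. With the convention $0/0=0$, define
$$c_{t,s'}=\frac{\sqrt{p_{\alpha_k}}-\sqrt p}{\sqrt{p_{\alpha_k}}+\sqrt p},\qquad y_k=A_k^{-1/2}\sum_{t,s'}c_{t,s'}\,\phi(s'|s_t,a_t).$$
Then $\langle y_k,\alpha_k-\theta^*\rangle=2\sqrt{A_k}$. We have $|c_{t,s'}|\le1$ and $|c_{t,s'}|\sqrt p\le|\sqrt{p_{\alpha_k}}-\sqrt p|$. Write
$$p_\alpha-p=2\sqrt p\,(\sqrt{p_\alpha}-\sqrt p)+(\sqrt{p_\alpha}-\sqrt p)^2.$$
Cauchy–Schwarz then gives, for every $\alpha\in\mathcal C_k$,
$$|\langle y_k,\alpha-\theta^*\rangle|\le4\sqrt{Z_k(\alpha)}+2Z_k(\alpha)/\sqrt{A_k}\le6\sqrt{Z_k(\alpha)}.$$

The confidence sets are nested, so this bound applies to $\alpha_k$ in every block $j\le k$. Put $\Sigma_k=I+\sum_{j\le k}y_jy_j^\top$. Using (6),
$$\|\alpha_k-\theta^*\|_{\Sigma_k}^2\le4d+36(4\beta+2)\lesssim d\ell.$$
Consequently
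$$4A_k\le\|\alpha_k-\theta^*\|_{\Sigma_k}^2\|y_k\|_{\Sigma_k^{-1}}^2\lesssim d\ell\,\log\frac{\det\Sigma_k}{\det\Sigma_{k-1}},$$
where we used $\|y_k\|_{\Sigma_k^{-1}}^2=1-\det\Sigma_{k-1}/\det\Sigma_k$. By (6), $\|y_k\|_2\le4T^{3/2}$. The logarithms therefore telescope to $O(d\ell)$.

(c) Let $\Pi_k$ be the full posterior before block $k$, and $Q'=\sum_\alpha\Pi_k(\alpha)Q_\alpha$. Given the past and the choice of block, the mutual information between $\theta^*$ and the block's trajectory is
$$\sum_\alpha\Pi_k(\alpha)\,\mathrm{KL}(Q_\alpha\|Q')\ge\Pi_k(\mathcal C_k)\sum_\alpha q_k(\alpha)\,\mathrm{KL}(Q_\alpha\|\bar Q)\ge\Pi_k(\mathcal C_k)\,\iota_k.$$
The first inequality drops the terms outside $\mathcal C_k$ and uses that the mixture $\bar Q$ minimizes the average divergence. The second uses $\mathrm{KL}\ge\mathrm{He}^2$. By the chain rule, the expected sum of the left sides is at most $\log|\mathcal N|\lesssim d\ell$. ∎

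### D.3 Proof of Lemma A.3

Write $h=h_\theta$, and let $g_t=h-[P_\theta h](s_t,a_t)$. The stopping rule gives $V\le25HL$ and $W\le2$. By (5), every $\alpha\in\mathcal C$ satisfies
$$\sum_t[P_\alpha g_t^2](s_t,a_t)\le2V+4H^2Z(\alpha,\theta)\le58\,\Gamma^2.\tag{16}$$

(a) We have $\langle\alpha-\alpha',X\rangle=\sum_t[(P_\alpha-P_{\alpha'})g_t](s_t,a_t)$. Apply (4) to each term, then Cauchy–Schwarz and (16).

(b) Under $\alpha$, the difference $M-\langle\alpha-\theta,X\rangle$ is a stopped martingale. Its second moment is $\mathbb E_\alpha\sum_t[\mathbb V_\alpha h](s_t,a_t)$, which is at most $58\Gamma^2$ by (16). All three claims now follow from (a).

(c) By (1), $[P_\theta h](s_t,a_t)=h(s_t)+\rho_\theta-r_t$. Telescoping gives $|M-\sum_t(r_t-\rho_\theta)|\le H$, and we take expectations.

(d) The same identity gives $[\mathbb V_\theta h](s_t,a_t)\le[P_\theta h^2](s_t,a_t)-h(s_t)^2+2H$. Telescoping, as in the total variance lemma of Wu et al., yields $\mathbb E_\theta V\le H^2+2HL\le3HL$.

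By Markov's inequality, $Q_\theta(\tau<L)\le1/8+w^2$. By Lemma A.1,
$$Q_\alpha(\tau<L)\le1/8+w^2+5w<1/2.$$
Hence $\mathbb E_\alpha\tau\ge L/2$. Finally, (3) and part (c) give $(\rho_\theta-\rho_\alpha)\mathbb E_\alpha\tau\le2H-G(\theta,\alpha)$, which implies the second claim. ∎

### D.4 Proof of Lemma C.1

By (11), the expected number of travel actions is at most $2R$. The expected number of entries is therefore at most $24R/D\le24\cdot10^{-10}m^2$. A jump requires an entry, so the case $m=1$ follows.

Now let $m\ge499$. By Markov's inequality, there are more than $10^{-7}m^2$ entries with probability at most $0.024$. Call the first $\lfloor10^{-7}m^2\rfloor$ entries *early*. It remains to bound the probability that an early entry leads to position $\kappa$.

Fix $u$ and the algorithm's random seed. Consider an auxiliary process in which each test's success probability is clipped to $[1/4,3/4]$, and which stops at time $T$ or on reaching position $\kappa$. Call a test a *hit* if $|\langle b,v\rangle|>m/2$. The two processes can be coupled to agree until the first hit is played. Put $n=\lfloor10^{-4}m^2\rfloor$. If an early entry leads to $\kappa$ in the original process, then one of three events occurs in the auxiliary process.

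1. *An early entry passes all $\kappa$ tests.* This has probability at most $10^{-7}m^2(3/4)^\kappa\le10^{-7}$.
2. *The early entries use more than $n$ tests.* Each entry uses at most $4$ tests in expectation, so this has probability at most $0.004$.
3. *One of the first $n$ tests is a hit.*

To bound the third event, let $O$ be the auxiliary history through the $n$th test, or through its end if that comes first. Flipping one coordinate of $v$ changes each success probability by at most $1/m$. The resulting KL divergence is at most $16/(3m^2)$ per test. The coordinates of $v$ are independent, so
$$I(v;O)\le\sum_{i=1}^mI(v_i;O\mid v_{-i})\le\frac{6n}m.$$
If $v$ were independent of $O$, Hoeffding's inequality would bound the probability of the third event by $2ne^{-m/8}\le e^{-m/16}$. By Fano's inequality, its actual probability is at most
$$\frac{I(v;O)+\log2}{m/16}\le0.0096+\frac{12}m\le0.04.$$
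The four probabilities sum to less than $1/8$. ∎
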